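# A SHORT PROOF THAT ISOTONIC REGRESSION DOES NOT INCREASE ASYMPTOTIC MEAN SQUARE ERROR FOR INDEPENDENT SIMULATIONS ON THE LINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a response surface is known to be monotone, simulation estimates at finitely many points can be adjusted by isotonic regression. For independent, asymptotically normal estimates with positive and consistently estimated variances, Lim and Glynn (2006) showed that the rescaled error of the adjusted estimator has a weak limit. They also showed that, for a scalar parameter, the second moment of this limit at each point is at most the original asymptotic variance. Their proof relies on the min-max formula for isotonic regression and on a dominance theorem of Lee (1981). This paper gives a short proof that uses neither. After a weighted mean is subtracted, the limit lies between the extremes of two sampled Brownian motions, and the reflection principle gives the result in a sharper form.

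## 1 INTRODUCTION

A simulator who knows that a response surface is monotone will usually want its estimate to be monotone as well. Isotonic regression achieves this by projecting the raw estimates onto the monotone vectors. A projection cannot increase the total weighted squared error, but it might move error from one point to another. The main theorem of Lim and Glynn (2006), their Theorem 3, says that no point loses in asymptotic mean square error when the simulations are independent and the parameter is scalar.

Their proof identifies the limit through the min-max formula over upper and lower sets (Barlow et al. 1972). It then takes the inequality from Lee (1981), who proved coordinatewise dominance for independent normal variables with arbitrary ordered means. Kelly (1989) strengthened Lee's theorem to a stochastic ordering of absolute errors. As we recall them (we have not rechecked the full texts), these two proofs use induction on the number of means, comparing the isotonic regressions of nested data sets.

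The proof given here needs neither a formula for the solution nor any information about how it changes when a point is added. One first-order condition bounds a fitted value by running averages, and these averages form a sampled Brownian motion. We obtain the whole theorem of Lim and Glynn, together with an explicit lower bound on the improvement. We do not reprove the results of Lee and Kelly for unequal means, since the theorem does not require them.

The individual tools are familiar. Discarding slack constraints in a local limit is standard; see, for example, Chernoff (1954) and Self and Liang (1987). Separating the weighted mean from the residuals is a classical Gaussian device, which we also recall from the dominance literature above. Closest to our argument are the risk bounds of Zhang (2002) and Chatterjee et al. (2015), which control the isotonic estimator by maxima of averages and obtain its risk up to constant factors. Dominance leaves no room for such a factor. Our contribution is to observe that the bound becomes strong enough once both maxima are centered at the weighted mean.

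Section 2 states the assumptions and derives the weak limit. Section 3 proves the inequality for independent simulations. Section 4 shortens the proof of the companion result for two correlated points, and Section 5 evaluates our bound when many points share the same response and variance.

## 2 THE ESTIMATOR AND ITS WEAK LIMIT

Let $\theta_1,\ldots,\theta_m$ be distinct points of $\Theta\subseteq R^d$, and let $\alpha:\Theta\to R$ be non-decreasing in the coordinatewise order $\preccurlyeq$. A computer budget $c$ produces an estimator $\alpha_c=(\alpha_c(\theta_1),\ldots,\alpha_c(\theta_m))^T$ of $\vec\alpha=(\alpha(\theta_1),\ldots,\alpha(\theta_m))^T$, along with a matrix $\Gamma_c$. Writing $\Rightarrow$ for weak convergence as $c\to\infty$, we make the same assumptions as Lim and Glynn (2006).

**A1.** $X_c\triangleq c^{1/2}(\alpha_c-\vec\alpha)\Rightarrow Z$, where $Z$ has the $N(0,\Gamma)$ distribution.

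**A2.** $\Gamma_c\Rightarrow\Gamma$.

**A3.** $\Gamma$ is positive definite.

The isotonic estimator $\widehat\alpha_c$ is the solution of

$$
\min_z\ (\alpha_c-z)^T\Gamma_c^{-1}(\alpha_c-z)\quad\text{subject to } z_j\le z_k \text{ whenever }\theta_j\preccurlyeq\theta_k. \tag{1}
$$

By A2 and A3, $\Gamma_c$ is positive definite with probability tending to one. We replace it by the identity on the exceptional event, which affects no weak limit.

Only the constraints that are tight at $\vec\alpha$ matter asymptotically. They define the closed convex cone

$$
K=\{u\in R^m:\ u_j\le u_k\text{ whenever }\theta_j\preccurlyeq\theta_k\text{ and }\alpha(\theta_j)=\alpha(\theta_k)\}.
$$

For positive definite $H$, let $\pi(x,H)$ be the unique minimizer of $(x-u)^TH(x-u)$ over $u\in K$.

**Proposition 1** *Under A1–A3,* $\;c^{1/2}(\widehat\alpha_c-\vec\alpha)\Rightarrow W\triangleq\pi(Z,\Gamma^{-1})$.

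This part of the argument holds for every $d$ and does not use independence.

**Proof** We first check that $\pi$ is continuous. Let $(x_r,H_r)\to(x,H)$, with all the matrices positive definite. Comparison with the feasible point $0$ shows that the minimizers $\pi(x_r,H_r)$ are bounded. Passing to the limit in the inequalities that express their optimality shows that every limit point equals $\pi(x,H)$. The continuous mapping principle now gives $V_c\triangleq\pi(X_c,\Gamma_c^{-1})\Rightarrow W$.

Substituting $z=\vec\alpha+c^{-1/2}u$ in (1), we see that $c^{1/2}(\widehat\alpha_c-\vec\alpha)$ minimizes $(X_c-u)^T\Gamma_c^{-1}(X_c-u)$ subject to

$$
u_j-u_k\le c^{1/2}(\alpha(\theta_k)-\alpha(\theta_j))\quad\text{whenever }\theta_j\preccurlyeq\theta_k. \tag{2}
$$

The constraints with right-hand side zero define $K$, and the other right-hand sides tend to $+\infty$. Since $V_c$ is bounded in probability, it satisfies (2) with probability tending to one. On that event it equals $c^{1/2}(\widehat\alpha_c-\vec\alpha)$, because it is optimal over the larger set $K$. □

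## 3 THE CASE OF INDEPENDENT SIMULATIONS

We begin with the Gaussian problem that arises on a single level set of $\alpha$. Given positive weights $w_j$, put

$$
v(s,t)=\frac1{w_s+\cdots+w_t},\qquad s\le t.
$$

**Proposition 2** *Let $Z_1,\ldots,Z_n$ be independent, with $Z_j$ distributed as $N(0,1/w_j)$. Let $(W_1,\ldots,W_n)$ minimize $\sum_jw_j(Z_j-u_j)^2$ subject to $u_1\le\cdots\le u_n$. Then, for $1\le i\le n$,*

$$
EW_i^2\ \le\ v(1,i)+v(i,n)-v(1,n)\ \le\ 1/w_i. \tag{3}
$$

We use the reflection principle in the following form. If $B$ is a standard Brownian motion, then $\max_{0\le\tau\le T}B(\tau)$ has the distribution of $|B(T)|$, and so has second moment $T$.

**Proof** Let $A(s,t)=v(s,t)\sum_{j=s}^tw_jZ_j$, and abbreviate $A=A(1,n)$ and $v=v(1,n)$. Independence gives

$$
\operatorname{cov}(A(s,t),A(s',t'))=v(s,t)\quad\text{whenever }s\le s'\le t'\le t. \tag{4}
$$

Let $s$ be the first index with $W_s=W_i$. Adding the same small number, of either sign, to each of $W_s,\ldots,W_n$ preserves feasibility, so $\sum_{j\ge s}w_j(Z_j-W_j)=0$. Thus $A(s,n)$ is a weighted average of $W_s,\ldots,W_n$, and is therefore at least $W_i$. Symmetrically, $A(1,t)\le W_i$ when $t$ is the last index with $W_t=W_i$. Hence

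$$
-M_-\le W_i-A\le M_+, \tag{5}
$$

where

$$
M_+=\max_{1\le s\le i}\,(A(s,n)-A)\ge0,\qquad M_-=\max_{i\le t\le n}\,(A-A(1,t))\ge0.
$$

By (4), the mean zero Gaussian variables $A(r,n)-A$ and $A(s,n)-A$ have covariance $v(r,n)-v$ when $r\le s$. So $(A(s,n)-A:1\le s\le i)$ is distributed as a standard Brownian motion sampled at the increasing times $v(s,n)-v$. The reflection principle, applied to this sequence and likewise to the one defining $M_-$, gives

$$
EM_+^2\le v(i,n)-v,\qquad EM_-^2\le v(1,i)-v. \tag{6}
$$

Again by (4), $A$ is uncorrelated with the residual vector $(Z_j-A:1\le j\le n)$, and hence independent of it. Subtracting a constant from all the data subtracts that constant from the minimizer, so $W_i-A$ is a function of this residual vector. Combining this independence with (5) and (6),

$$
EW_i^2=v+E(W_i-A)^2\le v+EM_-^2+EM_+^2\le v(1,i)+v(i,n)-v.
$$

Finally, with $a=\sum_{j<i}w_j$ and $b=\sum_{j>i}w_j$,

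$$
v(1,i)-v=\frac{b}{(a+w_i)(a+w_i+b)}\le\frac{b}{w_i(w_i+b)}=\frac1{w_i}-v(i,n).\qquad\square
$$

Even the reflection principle can be avoided. Each sequence used in (6), indexed so as to start from zero, is a walk $0=S_0,S_1,\ldots,S_k$ with independent mean zero increments $\xi_j$. The variables $R_j=\max_{j\le l\le k}(S_l-S_j)$ obey the recursion of Lindley (1952), $R_{j-1}=(\xi_j+R_j)^+$, with $R_k=0$. Since $\xi_j$ is independent of $R_j$, we get $ER_{j-1}^2\le E\xi_j^2+ER_j^2$. Summing gives $ER_0^2\le ES_k^2$, which is (6).

We now obtain Theorem 3 of Lim and Glynn (2006).

**Theorem 1** *Let A1–A3 hold, and let $\alpha_c(\theta_1),\ldots,\alpha_c(\theta_m)$ be independent. For every $d$ and each $1\le i\le m$,*

$$
c^{1/2}(\widehat\alpha_c(\theta_i)-\alpha(\theta_i))\Rightarrow W_i.
$$

*When $d=1$, label the points so that $\theta_1<\cdots<\theta_m$, and let $p,\ldots,q$ be the indices $j$ with $\alpha(\theta_j)=\alpha(\theta_i)$. Then, with weights $w_j=1/\Gamma_{jj}$,*

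$$
EW_i^2\ \le\ v(p,i)+v(i,q)-v(p,q)\ \le\ \Gamma_{ii}. \tag{7}
$$

The original theorem consists of the convergence and the inequality between the outer terms of (7).

**Proof** The convergence is contained in Proposition 1. Independence passes to the weak limit in A1, so $\Gamma$ is diagonal and $W$ minimizes $\sum_jw_j(Z_j-u_j)^2$ over $K$. No constraint of $K$ links two different level sets of $\alpha$, so the minimization separates over these sets. When $d=1$, the constraints on the level set containing $\theta_i$ are $u_p\le\cdots\le u_q$. Proposition 2, applied to $Z_p,\ldots,Z_q$, gives (7). □

## 4 THE CASE OF TWO CORRELATED POINTS

Theorem 4 of Lim and Glynn (2006) allows correlation between the estimates when $m=2$. We keep their symmetry argument, but the weighted mean lets us replace their analysis of a cubic in the correlation coefficient by a single variance identity.

**Theorem 2** *Let A1–A3 hold with $m=2$, $\theta_1\preccurlyeq\theta_2$ and $\alpha(\theta_1)=\alpha(\theta_2)$. Put $e=(1,1)^T$ and $v=(e^T\Gamma^{-1}e)^{-1}$. Then the limit in Proposition 1 satisfies*

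$$
EW_i^2=\tfrac12(\Gamma_{ii}+v)\le\Gamma_{ii},\qquad i=1,2.
$$

**Proof** Let $A=v\,e^T\Gamma^{-1}Z$, so that $\operatorname{var}A=\operatorname{cov}(Z_i,A)=v$. If $Z_1\le Z_2$, then $W=Z$. Otherwise the minimizer lies on the line $u_1=u_2$, and so $W=Ae$. The map $Z\mapsto-Z$ preserves the law of $Z$, leaves $Z_i^2$ and $A^2$ unchanged, and exchanges the two cases up to a null set. Hence $EW_i^2=(\Gamma_{ii}+v)/2$. The inequality follows from $\Gamma_{ii}-v=\operatorname{var}(Z_i-A)\ge0$. □

## 5 FLAT REGIONS WITH MANY POINTS

The middle term of (7) quantifies the benefit of pooling. In the setting of Theorem 1 with $d=1$, suppose that a level set of $\alpha$ contains exactly $n$ of the points, each with asymptotic variance $\sigma^2$. Numbering these points from $1$ to $n$, we have

$$
EW_i^2\le\sigma^2\left(\frac1i+\frac1{n-i+1}-\frac1n\right).
$$

For large $n$, this bound is about $3\sigma^2/n$ at the center of the level set, compared with $\sigma^2$ for the unadjusted estimator. The bounds sum to $(2H_n-1)\sigma^2$, where $H_n=1+1/2+\cdots+1/n$. The exact total $\sum_iEW_i^2$ is known to be $H_n\sigma^2$; see, for example, equation (1.3) of Soloff et al. (2018). In this case, therefore, the argument overstates the total error by less than a factor of two.
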